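\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\M}{\mathcal{M}^+(\mathcal{X},b)}
\newcommand{\E}{\mathcal{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}

\title{Faster Frank-Wolfe Rates for the Emergency Response Problem on Measure Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the fully-corrective Frank-Wolfe (fc-FW) method for placing volunteers who respond to out-of-hospital cardiac arrest. Yu, Henderson and Pasupathy showed that its objective error is $O(k^{-1})$ when the influence function is minimized globally, and that the best selected influence value is $O(k^{-1/2})$ when only descent points are available. We improve both rates for this problem without changing the algorithm. For every incident distribution with a bounded density, the objective error is $O(k^{-3/2}\log^2k)$, even if each subproblem is solved only to within a constant factor. Nothing is assumed about the optimal measure. The exponent $3/2$ is optimal: we construct an instance on which every measure with $k$ atoms has error at least $ck^{-3/2}$. For an arbitrary incident distribution, the rate for descent points improves to $O(k^{-2/3})$, which is also optimal, and to $O(k^{-1})$ when the points are local minimizers.
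\end{abstract}

\section{INTRODUCTION.}\label{sec:intro}

A patient in out-of-hospital cardiac arrest (OHCA) needs help within minutes. Many emergency services therefore alert trained volunteers who happen to be nearby, and the benefit depends on how those volunteers are spread over the city. Van den Berg et al.~\cite{vdb} model them as a Poisson point process and optimize its intensity over a fixed partition of the region. Yu, Henderson and Pasupathy~\cite{yhp} drop the partition. They optimize over all intensity measures with the fully-corrective Frank-Wolfe (fc-FW) method, which adds one atom per iteration and then re-optimizes all the weights.

Each iteration requires a nonconvex search for the new atom and a convex program of growing dimension, so the number of iterations matters. The guarantees in~\cite{yhp} hold for general smooth functionals and make no use of the geometry of the plane. In this paper we ask how fast fc-FW converges \emph{on the emergency response problem itself}. The usual explanations of fast Frank-Wolfe convergence are unavailable, because the optimal measure need not be sparse and the first variation need not vanish there. We shall see that the iterations can instead be counted geometrically. Each new atom lies where the influence function is negative, all earlier atoms lie where it is non-negative, and the regularity of the influence function limits how often this can happen.

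\subsection{Problem Setup}

Let $\Sc\subset\R^2$ be compact, with convex hull $\X$ of diameter $D>0$. Incidents occur according to a probability measure $\eta$ on $\Sc$. The probability of death after response time $t$ is $\beta(t)$, where $\beta:[0,\infty)\to[0,1]$ is strictly increasing and concave. We assume throughout that $\beta$ is Lipschitz, as is the logistic function used in the experiments of~\cite{yhp}, and we write $\beta'$ for its right derivative.

Let $\M$ be the set of non-negative Borel measures on $\X$ of total mass $b>0$. Let $B(y,t)$ be the closed Euclidean disc with center $y$ and radius $t$, and put $F_\mu(y,t):=\mu(B(y,t))$. The problem, as formulated in the revised version of~\cite{yhp}, is
\begin{equation}\label{P}
\min_{\mu\in\M}\quad J(\mu):=\beta(0)+\int_{\Sc}\eta(\dd y)\int_0^\infty e^{-F_\mu(y,t)}\,\dd\beta(t). \tag{$P$}
\end{equation}
We denote its optimal value by $J^*$.

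\subsection{Summary and Contribution}

Write $\mu_k$ for the $k$th fc-FW iterate, $h_k$ for its influence function, and $x_k$ for the point selected next.

\begin{enumerate}[label=(\alph*)]
\item Our main result (Theorem~\ref{thm:main}) is that
\[
J(\mu_k)-J^*=O(k^{-3/2}\log^2k)
\]
whenever $\eta$ has a bounded density and $h_k(x_k)\le\theta\min_\X h_k$ for a fixed $\theta\in(0,1]$. The rate in~\cite{yhp} is $O(k^{-1})$, with $\theta=1$. The density may be discontinuous and may vanish on parts of $\Sc$, so the uniform, mixture and Auckland models of~\cite{yhp} are all covered. For incidents concentrated on a street network we obtain the exponent $5/4$.

\item Theorem~2 of~\cite{yhp} asks only that $h_k(x_k)\le0$, and gives $\min_{k\le n}|h_k(x_k)|=O(n^{-1/2})$. Under the same selection rule, and for every $\eta$, we prove $\sum_k|h_k(x_k)|^{3/2}<\infty$ and hence the rate $O(n^{-2/3})$ (Theorem~\ref{thm:descent}). For local minimizers the rate is $O(n^{-1})$ (Theorem~\ref{thm:local}). The constants are explicit and do not depend on $\eta$.

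\item The rate exponents $2/3$ and $3/2$ cannot be increased (Theorems~\ref{thm:lowdescent} and~\ref{thm:lowatoms}). The second lower bound holds for all measures with $k$ atoms, so it also applies to grid and particle methods.
\end{enumerate}

These results concern the functional in~\eqref{P}, not general smooth functionals. A factor $\log^2k$ separates (a) from its lower bound, and (a) does not cover incident distributions with atoms.

\subsection{Paper Organization}

Section~\ref{sec:lit} discusses related work, and Section~\ref{sec:prelim} recalls fc-FW. Section~\ref{sec:reg} proves two regularity properties of the influence function. The first is used in Section~\ref{sec:cheap} for descent points and local minimizers, and the second in Section~\ref{sec:main} for the main theorem. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:concl} lists open questions.

\section{Literature on Frank-Wolfe Rates over Measures.}\label{sec:lit}

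The standard rate for Frank-Wolfe recursions on measures is $O(k^{-1})$~\cite{boyd,yhp24}. To our knowledge, no faster rate was known for~\eqref{P}. One route to faster rates is through assumptions on the solution. Fully-corrective and exchange methods converge linearly when the optimum is finitely supported and non-degenerate~\cite{flinth,pieper,bredies}, and this persists with inexact subproblems~\cite{hnatiuk}. Pokutta~\cite{pokutta} obtains $o(k^{-1})$ on compact sets when the linearization at the optimum has a unique minimizer. These assumptions fail for~\eqref{P} in general. In Lemma~\ref{lem:instance}, for example, the optimal influence function vanishes on a whole disc.

A second route is through compactness of the set of atoms. The orthogonal greedy algorithm converges at the rate of the entropy numbers of the absolute convex hull of its dictionary~\cite{siegel,li}. Karvonen and Santin~\cite{karvonen} use this to obtain optimal rates for greedy quadrature in Sobolev spaces. These are the closest analogues of Theorem~\ref{thm:main}. They allow signed weights and rely on the residual being orthogonal to all earlier atoms. With non-negative weights, orthogonality becomes a one-sided inequality and a different argument is needed. Non-negative weights are studied for kernel quadrature in~\cite{tsuji,hayakawa}, where the target is itself feasible, so that the first variation vanishes at the optimum.

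Our proofs borrow several classical tools. We parametrize monotone sets by ``position plus slope,'' following Minty~\cite{minty}. The resulting packing argument goes back to Dudley~\cite{dudley} and Bronshtein and Ivanov~\cite{bi}, and Kamenev~\cite{kamenev} studies adaptive polyhedral approximation in the same spirit. Theorem~\ref{thm:local} is a direct application of that idea. We also use the Rademacher--Menshov maximal inequality~\cite{kashin}, adaptive coverings in the manner of Birman and Solomjak~\cite{birman}, and Beck's device of averaging the Fourier transform of a disc over its radius~\cite{beck}. The new ingredients are the potential function in Theorem~\ref{thm:descent}, the counting bound in Lemma~\ref{lem:count}, and the two lower-bound constructions.

\section{PRELIMINARIES.}\label{sec:prelim}

\subsection{Definitions.}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the norm of $L^2(\eta\otimes\dd\beta)$. The measure $\eta\otimes\dd\beta$ has mass at most one. The space $H^s=H^s(\R^2)$ has squared norm $\int(1+|\xi|^2)^s|\hat u(\xi)|^2\dd\xi$, where $\hat u(\xi)=\int e^{-ix\cdot\xi}u(x)\,\dd x$. The symbol $\Delta$ denotes the distributional Laplacian. Logarithms are to base two. Positive constants $c,C$ may change from line to line, and
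\[
L_0:=b\,\beta'(0).
\]

\begin{definition}[Influence Function]
For $\mu\in\M$ and $x\in\R^2$, let
\begin{equation}\label{eq:h}
h_\mu(x):=\int_\Sc\eta(\dd y)\int_0^\infty\big(F_\mu(y,t)-b\,\I\{|x-y|\le t\}\big)e^{-F_\mu(y,t)}\,\dd\beta(t).
\end{equation}
\end{definition}

By \cite[Theorem~7]{yhp}, the derivative of $J$ at $\mu$ in the direction $\nu-\mu$, for $\nu\in\M$, is
\begin{equation}\label{eq:vm}
\frac1b\int h_\mu\,\dd\nu=\iint(F_\mu-F_\nu)e^{-F_\mu}\,\dd\beta\,\dd\eta .
\end{equation}
In particular, $\int h_\mu\,\dd\mu=0$.

\begin{definition}[Smoothing Order]\label{def:order}
The distribution $\eta$ has \emph{smoothing order} $s$ if either
\begin{enumerate}[label=(\roman*)]
\item $\eta$ has a bounded Lebesgue density and $s=3/2$; or
\item $\sup_x\int|x-y|^{-\alpha}\eta(\dd y)<\infty$ for some $\alpha\in(0,1/2]$, and $s=1+\alpha/2$.
\end{enumerate}
\end{definition}

A distribution with bounded density with respect to arc length on finitely many segments satisfies (ii) with $s=5/4$.

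\subsection{The Fully-Corrective Frank-Wolfe Method}

Start from $\mu_0\in\M$, with $A_0=\emptyset$ or $A_0=\{\mu_0\}$. For $k=0,1,\dots$, select $x_k\in\X$ and set
\begin{equation}\label{fcfw}
A_{k+1}=A_k\cup\{b\delta_{x_k}\},\qquad \mu_{k+1}\in\operatorname*{arg\,min}_{\mu\in\operatorname{conv}(A_{k+1})}J(\mu). \tag{fc-FW}
\end{equation}
This is Algorithm~1 of~\cite{yhp}, with the selection rule left open. We abbreviate $h_k:=h_{\mu_k}$ and $F_k:=F_{\mu_k}$, and define
\[
\eps_k:=\max\{0,-h_k(x_k)\},\qquad \gamma_k:=-\min_{x\in\X}h_k(x),\qquad \E_k:=J(\mu_k)-J^*.
\]
The guarantees that we improve are the following.

\begin{theorem}[Known Rates~{\cite[Section~3.2]{yhp}}]\label{thm:known}
If $h_k(x_k)\le0$ for all $k\ge1$, then $\sum_k\eps_k^2<\infty$ and $\min_{1\le k\le n}\eps_k=O(n^{-1/2})$. If each $x_k$ minimizes $h_k$ over $\X$, then $\E_k=O(k^{-1})$.
\end{theorem}

The next lemma holds for every selection rule.

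\begin{lemma}[Consequences of Full Correction]\label{lem:basic}
For $\mu,\nu\in\M$,
\begin{equation}\label{eq:sc}
J(\nu)-J(\mu)\ge\frac1b\int h_\mu\,\dd\nu+\frac{e^{-b}}2\|F_\nu-F_\mu\|^2.
\end{equation}
Moreover, $\E_k\le\gamma_k$, and
\begin{align}
h_k(x_j)&\ge0, && 0\le j<k,\label{eq:old}\\
\|F_j-F_k\|^2&\le2e^b(\E_j-\E_k), && 1\le j\le k.\label{eq:inc}
\end{align}
\end{lemma}

\begin{proof}
For $u,v\in[0,b]$, Taylor's theorem gives $e^{-v}-e^{-u}\ge(u-v)e^{-u}+\frac12e^{-b}(u-v)^2$. Integrating and using~\eqref{eq:vm} proves~\eqref{eq:sc}. Taking $\mu=\mu_k$ gives $\E_k\le\gamma_k$.

For $k\ge1$, the optimality of $\mu_k$ gives $\int h_k\,\dd\nu\ge0$ for every $\nu\in\operatorname{conv}(A_k)$. The choice $\nu=b\delta_{x_j}$ is~\eqref{eq:old}. The choice $\nu=\mu_j$, inserted in~\eqref{eq:sc}, gives~\eqref{eq:inc}.
\end{proof}

\section{PROBLEM REGULARITY.}\label{sec:reg}

By~\eqref{eq:h}, there is a constant $c_\mu$ such that
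\begin{equation}\label{eq:psi}
h_\mu(x)=c_\mu+\int_\Sc\psi_y(|x-y|)\,\eta(\dd y),\qquad \psi_y(r):=b\int_0^re^{-F_\mu(y,t)}\beta'(t)\,\dd t.
\end{equation}
The integrand defining $\psi_y$ is non-increasing and takes values in $[0,L_0]$. It follows that a single convex function bounds the upward curvature of all influence functions.

\begin{lemma}[Common Convex Part]\label{lem:dc}
Let $V(x):=L_0\int|x-y|\,\eta(\dd y)$. For every $\mu\in\M$, the functions $V$ and $g_\mu:=V-h_\mu$ are convex on $\R^2$. Each of $V$, $g_\mu$ and $h_\mu$ is $L_0$-Lipschitz.
\end{lemma}

\begin{proof}
The function $r\mapsto L_0r-\psi_y(r)$ is convex, non-decreasing and $L_0$-Lipschitz. Its composition with $x\mapsto|x-y|$ is therefore convex and $L_0$-Lipschitz, and integration over $y$ gives the claims about $g_\mu$. The other claims are immediate.
\end{proof}

An individual $h_\mu$ is thus controlled from one side. For differences we have a two-sided bound, which comes from the curvature of circles. We use the Bessel functions $\mathsf J_0,\mathsf J_1$ and the standard facts
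\begin{equation}\label{eq:bessel}
\widehat{\I_{B(0,t)}}(\xi)=\frac{2\pi t\,\mathsf J_1(t|\xi|)}{|\xi|},\qquad |\mathsf J_0(r)|\le\min\{1,r^{-1/2}\},\qquad|\mathsf J_1(r)|\le C\min\{r,r^{-1/2}\}.
\end{equation}
Fix $\chi\in C_c^\infty(\R^2)$ with $\chi=1$ on $\X$.

\begin{lemma}[Sobolev Smoothness]\label{lem:sob}
For $\mu,\nu\in\M$ we have $\sup_x|h_\mu(x)-h_\nu(x)|\le(1+b)\|F_\mu-F_\nu\|$. If $\eta$ has smoothing order $s$, then also
\[
\|\chi\,(h_\mu-h_\nu)\|_{H^s}\le C\|F_\mu-F_\nu\|,
\]
with $C$ independent of $\mu$ and $\nu$.
\end{lemma}

\begin{proof}
Put $g:=e^{-F_\mu}-e^{-F_\nu}$. Then $\|g\|\le\|F_\mu-F_\nu\|$, and $g(y,t)=0$ for $y\in\Sc$ and $t\ge D$. Since $v\mapsto ve^{-v}$ is $1$-Lipschitz on $[0,\infty)$, we have $h_\mu-h_\nu=c_0-bu$, where $|c_0|\le\|F_\mu-F_\nu\|$ and
\[
u(x):=\int_\Sc\eta(\dd y)\int_0^Dg(y,t)\,\I\{|x-y|\le t\}\,\dd\beta(t).
\]
The bound $|u|\le\|g\|$ proves the first claim. Also, $u$ is supported in a fixed bounded set, and multiplication by $\chi$ is bounded on $H^s$. It therefore remains to show that $\int|\xi|^{2s}|\hat u|^2\dd\xi\le C\|g\|^2$.

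In case (i) of Definition~\ref{def:order}, let $w$ be the density. Then $u=\int_0^D\I_{B(0,t)}*(g(\cdot,t)w)\,\dd\beta(t)$. By~\eqref{eq:bessel}, $|\widehat{\I_{B(0,t)}}(\xi)|\le C(1+|\xi|)^{-3/2}$ for $t\le D$. Hence
\[
\|u\|_{H^{3/2}}\le C\int_0^D\|g(\cdot,t)w\|_{L^2(\R^2)}\,\dd\beta(t)\le C\|w\|_\infty^{1/2}\|g\|.
\]

In case (ii), let $G(y,\rho):=\int_0^Dg(y,t)\beta'(t)\mathsf J_1(t\rho)\,t\,\dd t$. For a unit vector $\omega$,
\[
\hat u(\rho\omega)=\frac{2\pi}{\rho}\int e^{-i\rho\,y\cdot\omega}G(y,\rho)\,\eta(\dd y).
\]
Using $|\mathsf J_0(r)|\le r^{-\alpha}$ and $2|G(y,\rho)G(y',\rho)|\le G(y,\rho)^2+G(y',\rho)^2$, we get
\[
\int_{|\omega|=1}|\hat u(\rho\omega)|^2\dd\omega=\frac{(2\pi)^3}{\rho^2}\iint\mathsf J_0(\rho|y-y'|)G(y,\rho)G(y',\rho)\,\eta(\dd y)\eta(\dd y')\le\frac{C}{\rho^{2+\alpha}}\int G(y,\rho)^2\eta(\dd y).
\]
Multiply by $\rho^{2s+1}=\rho^{3+\alpha}$ and integrate over $\rho$. Plancherel's identity for the Hankel transform gives
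\[
\int_0^\infty G(y,\rho)^2\rho\,\dd\rho=\int_0^Dg(y,t)^2\beta'(t)^2\,t\,\dd t\le D\beta'(0)\int_0^Dg(y,t)^2\dd\beta(t),
\]
and the claim follows.
\end{proof}

\section{Two Inexpensive Selection Rules}\label{sec:cheap}

In this section $\eta$ is arbitrary. In both proofs we place the origin at $x_0$, divide lengths by $D$, and divide function values by $L_0D$. Then $\X\subseteq B(0,1)$, and the functions $V$, $h_k$ and $g_k:=g_{\mu_k}$ are $1$-Lipschitz. For $k\ge1$ we have $h_k(x_0)\ge0$, so $\eps_k\le1$.

Choose a subgradient $q_k\in\partial g_k(x_k)$. If $\eps_k>0$, then~\eqref{eq:old} and the convexity of $g_k$ give
\begin{equation}\label{eq:cut}
V(x_j)\ge g_k(x_j)\ge V(x_k)+\eps_k+q_k\cdot(x_j-x_k),\qquad 0\le j<k.
\end{equation}
Thus each new point on the graph of $V$ is separated from all earlier ones by a plane, with margin $\eps_k$.

\subsection{Descent Points}

\begin{theorem}[fc-FW with Descent Points]\label{thm:descent}
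For every $\eta$ and every choice of the points $x_k\in\X$,
\[
\sum_{k\ge1}\eps_k^{3/2}\le512\,(L_0D)^{3/2}.
\]
In particular, if $h_k(x_k)\le0$ for all $k\ge1$, then $\min_{1\le k\le n}|h_k(x_k)|\le64\,L_0D\,n^{-2/3}$ for all $n\ge1$.
\end{theorem}

\begin{proof}
Let $Q(x,z):=2V(x)+|x-z|^2$. For $k\ge1$ define
\[
\Psi_k(z):=\Big(\min_{0\le j<k}Q(x_j,z)-\min_{x\in\R^2}Q(x,z)\Big)^{1/2}.
\]
These functions are non-negative and non-increasing in $k$. We show that $\int_{B(0,3)}\Psi_k$ drops by a constant times $\eps_k^{3/2}$ at step $k$.

Choose $v_k\in\partial V(x_k)$, and put $z^\tau:=x_k+\tau q_k+(1-\tau)v_k$ for $\tau\in[0,1]$. We have the identity
\[
Q(x,z)-Q(x_k,z)=2\big(V(x)-V(x_k)\big)+|x-x_k|^2-2(z-x_k)\cdot(x-x_k).
\]
Insert the inequality $V(x)\ge V(x_k)+v_k\cdot(x-x_k)$ and complete the square. This gives
\begin{equation}\label{eq:height}
\Psi_{k+1}(z)\le|z-x_k-v_k|,\qquad k\ge0.
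\end{equation}
Now let $k\ge1$ and $\eps_k>0$. Insert instead $\tau$ times~\eqref{eq:cut} plus $1-\tau$ times the same subgradient inequality. This gives
\begin{equation}\label{eq:margin}
Q(x_j,z)-Q(x_k,z)\ge2\tau\eps_k-|z-z^\tau|^2,\qquad j<k.
\end{equation}

Put $r:=\sqrt{\eps_k/2}$ and $\rho:=|q_k-v_k|$. Let $Z$ be the set of points within distance $r$ of the segment $\{z^\tau:1/2\le\tau\le1\}$. It lies in $B(0,3)$ and has area $r(\rho+\pi r)$. On $Z$, inequality~\eqref{eq:margin} gives $\Psi_k^2\ge\Psi_{k+1}^2+r^2$, and~\eqref{eq:height} gives $\Psi_{k+1}\le\rho+r$. Hence
\[
\Psi_k-\Psi_{k+1}\ge\frac{r^2}{2\Psi_{k+1}+r}\ge\frac{r^2}{2\rho+3r}\quad\text{on }Z,
\]
and so
\[
\int_{B(0,3)}(\Psi_k-\Psi_{k+1})\,\dd z\ge r^3\,\frac{\rho+\pi r}{2\rho+3r}\ge\frac{r^3}2=2^{-5/2}\eps_k^{3/2}.
\]
By~\eqref{eq:height} with $k=0$, we have $\int_{B(0,3)}\Psi_1\le\int_{B(0,3)}(|z|+1)\,\dd z=27\pi$. Summing over $k$ gives $\sum_{k\ge1}\eps_k^{3/2}\le2^{5/2}\cdot27\pi<512$. Undoing the normalization proves the theorem.
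\end{proof}

\subsection{Local Minimizers}

The implementation in~\cite{yhp} selects $x_k$ by local descent on $h_k$, which motivates the next result.

\begin{theorem}[fc-FW with Local Minimizers]\label{thm:local}
Suppose that, for each $k\ge1$, the point $x_k$ is a local minimizer of $h_k$ on $\X$. Then for every $\eta$ and every $\eps>0$, at most $9L_0D/\eps$ indices $k\ge1$ satisfy $\eps_k\ge\eps$. In particular, $\min_{1\le k\le n}\eps_k\le9L_0D/n$.
\end{theorem}

\begin{proof}
Let $j\ge1$. The convex function $x\mapsto V(x)-g_j(x_j)-q_j\cdot(x-x_j)$ lies above $h_j$ and agrees with it at $x_j$. It therefore has a local, and hence global, minimum over $\X$ at $x_j$. In particular, $V(x_k)\ge V(x_j)+q_j\cdot(x_k-x_j)$.

If $k>j$ and $\eps_k\ge\eps$, adding~\eqref{eq:cut} gives $(q_k-q_j)\cdot(x_k-x_j)\ge\eps$. It follows that $|(x_k+q_k)-(x_j+q_j)|^2\ge4\eps$. So the discs $B(x_k+q_k,\sqrt\eps)$ with $k\ge1$ and $\eps_k\ge\eps$ have disjoint interiors. They lie in $B(0,3)$, and thus number at most $9/\eps$.
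\end{proof}

Both theorems remain true when travel is measured in any norm bounded by $\lambda|\cdot|$, with $\lambda L_0$ in place of $L_0$. Indeed, Lemma~\ref{lem:dc} uses only the convexity and the Lipschitz constant of the norm. For the $L_1$ norm considered in~\cite{yhp}, one takes $\lambda=\sqrt2$.

\section{Approximate Global Minimizers}\label{sec:main}

Like the first part of Theorem~\ref{thm:known}, the results of Section~\ref{sec:cheap} do not imply $\E_k\to0$. For that, the selected value must be compared with $\gamma_k$. When the two are comparable, the selected points are almost contact points of the functions $h_m-h_k$ with their upper envelope. We count such contacts first for convex functions, and then for Sobolev functions.

\subsection{Counting Contacts with an Envelope}

\begin{lemma}[Convex Envelopes]\label{lem:convex}
Let $f$ be convex on $\{|w|<4\}\subset\R^2$, and let $f_1,\dots,f_n\le f$ be convex and differentiable there. Suppose that $w_1,\dots,w_n\in B(0,1)$ and $\Lambda\ge1$ satisfy
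\[
f(w_i)\le f_i(w_i)+\Lambda\quad\text{for all }i,\qquad f_j(w_i)\le f_i(w_i)-\tfrac12\quad\text{for }i<j.
\]
Then $n\le C(1+m)$, where $m:=(\Delta f)(B(0,3))$ and $C$ depends only on $\Lambda$.
\end{lemma}

\begin{proof}
Subtracting one affine function from all the functions, we may assume $f\ge0=f(0)$. Convexity and integration by parts give
\[
\int_{B(0,3)}f\le\int_{B(0,3)}w\cdot\nabla f=\int\tfrac12(9-|w|^2)_+\,\dd(\Delta f)\le\tfrac92m.
\]
Jensen's inequality on unit discs then gives $f\le2m$ on $B(0,2)$.

Let $\ell_i$ be the tangent affine function of $f_i$ at $w_i$, with slope $p_i$. We have $\ell_i(w_i)\ge-\Lambda$, and $\ell_i\le2m$ on $B(w_i,1)$. Hence $|p_i|\le P:=2m+\Lambda$. The numbers $d_{ij}:=\ell_i(w_i)-\ell_j(w_i)$ satisfy
\begin{equation}\label{eq:dij}
d_{ij}\ge-\Lambda,\qquad d_{ij}\ge\tfrac12\ \text{ if }i<j,\qquad d_{ij}+d_{ji}=(p_i-p_j)\cdot(w_i-w_j).
\end{equation}

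The points $P^{1/2}w_i+P^{-1/2}p_i$ lie in $B(0,2P^{1/2})$, which can be covered by $CP$ sets of diameter one. It suffices to show that each such set receives at most $C$ indices. For $i,j$ in the same set, expanding the squared distance and using~\eqref{eq:dij} gives
\begin{equation}\label{eq:close}
P|w_i-w_j|^2+P^{-1}|p_i-p_j|^2\le1+4\Lambda\le5\Lambda.
\end{equation}
Fix an index $o$ in the set, and put $\omega_i:=(d_{oi},P^{-1/2}(p_i-p_o))\in\R^3$. By~\eqref{eq:dij} and~\eqref{eq:close}, we have $-\Lambda\le d_{oi}\le\frac72\Lambda$, so $|\omega_i|\le C$. For $i<j$ in the set,
\[
\tfrac12\le d_{ij}=d_{oj}-d_{oi}+(p_i-p_j)\cdot(w_i-w_o)\le\big(1+\sqrt{5\Lambda}\big)|\omega_i-\omega_j|.
\]
The $\omega_i$ are thus bounded and separated in $\R^3$, by amounts depending only on $\Lambda$. This bounds their number.
\end{proof}

The bound is linear in the Laplacian, and so it can be summed over a covering by discs of very different sizes.

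\begin{lemma}[Sobolev Envelopes]\label{lem:count}
Let $1<s<2$ and $\Lambda\ge1$, and let $K\subset\R^2$ be a closed disc. Let $u_1,\dots,u_n\in H^s$ be continuous and supported in $K$, with $u_1=0$. Suppose that numbers $0=\tau_1\le\dots\le\tau_n$ and points $y_1,\dots,y_n\in K$ satisfy
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\|u_j-u_i\|_{H^s}^2\le\tau_j-\tau_i$ for $i<j$;
\item $u_j(y_i)\le u_i(y_i)+\Lambda$ for all $i,j$;
\item $u_j(y_i)\le u_i(y_i)-1$ for $i<j$.
\end{enumerate}
Then $n\le C\big(1+(\tau_n\log^2(2n))^{1/s}\big)$, where $C$ depends only on $s$, $\Lambda$ and $K$.
\end{lemma}

\begin{proof}
\emph{Step 1: a length scale common to all the $u_i$.} By (i) and Lemma~\ref{lem:max} in Appendix~\ref{app:max}, there is a function $E\ge0$ with
\[
M:=\int_{\R^2}E\le C\tau_n\log^2(2n)
\]
and the following property. On any disc $B$ of radius $r$, each $u_i$ is uniformly within $(r^{2s-2}\int_BE)^{1/2}$ of an affine function. Define
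\[
r(x):=\max\Big\{r\in(0,1]:\ r^{2s-2}\int_{B(x,r)}E\le\tfrac1{16}\Big\}.
\]
This function is bounded away from zero. It is $1$-Lipschitz, because $B(x',r-|x-x'|)\subseteq B(x,r)$. When $r(x)<1$, the defining inequality is an equality.

\emph{Step 2: a covering.} Let $\rho(x):=r(x)/20$. Choose a maximal family of points $z_a$ for which the discs $B(z_a,\rho_a/5)$ are disjoint, where $\rho_a:=\rho(z_a)$. Write $\lambda B_a:=B(z_a,\lambda\rho_a)$.

By maximality, each $x$ satisfies $|x-z_a|\le(\rho(x)+\rho_a)/5$ for some $a$. Since $\rho$ is $\frac1{20}$-Lipschitz, the discs $\frac12B_a$ cover the plane. On $4B_a$ we have $0.8\rho_a\le\rho\le1.2\rho_a$. Comparing areas shows that the discs $4B_a$ have bounded overlap. Also, if $B_{a'}$ meets $4B_a$, then $\frac23\le\rho_{a'}/\rho_a\le\frac32$ and $B_{a'}\subseteq7B_a$. Normalizing bump functions that equal one on $\frac12B_a$ gives a smooth partition of unity $\varphi_a\ge0$, with $\varphi_a$ supported in $B_a$ and $|\nabla^l\varphi_a|\le C\rho_a^{-l}$ for $l\le2$.

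Let $K'$ be the closed $2$-neighborhood of $K$. Let $\mathcal A$ be the set of $a$ for which $B_a$ meets $K'$, and let $N:=|\mathcal A|$. For $l\ge0$, let $N_l$ count the $a\in\mathcal A$ with $2^{-l-1}<r(z_a)\le2^{-l}$. The corresponding centers are $2^{-l}/100$-separated. Hence $N_l\le C4^l$, and for fixed $l$ the discs $20B_a$ have bounded overlap. For $l\ge1$, each of these discs has $\int_{20B_a}E\ge2^{l(2s-2)}/16$, so $N_l\le CM2^{-l(2s-2)}$. Use the first bound when $2^{2sl}\le\max\{1,M\}$, and the second otherwise. This gives
\begin{equation}\label{eq:N}
N\le C(1+M^{1/s}).
\end{equation}

\emph{Step 3: smoothing.} Choose affine functions $\ell_{a,i}$ with $|u_i-\ell_{a,i}|\le\frac14$ on $20B_a$, taking $\ell_{a,i}=0$ when $20B_a$ misses $K$. Put $\tilde u_i:=\sum_a\varphi_a\ell_{a,i}$. Then $\tilde u_i$ is smooth and supported in $K'$, and $|\tilde u_i-u_i|\le\frac14$.

If $B_{a'}$ meets $4B_a$, the affine function $\ell_{a',i}-\ell_{a,i}$ is bounded by $\frac12$ on $B_{a'}$, so its gradient is at most $C/\rho_a$. Differentiating $\tilde u_i-\ell_{a,i}=\sum_{a'}\varphi_{a'}(\ell_{a',i}-\ell_{a,i})$ twice gives
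\begin{equation}\label{eq:hess}
\|\nabla^2\tilde u_i\|_{\mathrm{op}}\le C_0\rho_a^{-2}\quad\text{on }4B_a,
\end{equation}
with an absolute constant $C_0$.

\emph{Step 4: the envelope.} Let $W:=\max_i\tilde u_i$. By~\eqref{eq:hess}, the function $W(x)+C_0|x-z_a|^2/(2\rho_a^2)$ is convex on $4B_a$. So $\Delta W$ is a signed Radon measure, supported in $K'$, whose negative part gives mass at most $2\pi C_0$ to each $B_a$. Since $W$ has compact support, $\Delta W$ has total mass zero. Therefore
\begin{equation}\label{eq:tv}
|\Delta W|(\R^2)\le4\pi C_0N.
\end{equation}

Fix $a\in\mathcal A$. For the indices $i$ with $y_i\in B_a$, put $w_i:=(y_i-z_a)/\rho_a$ and
\[
f_i(w):=\tilde u_i(z_a+\rho_aw)+\tfrac12C_0|w|^2,\qquad f(w):=W(z_a+\rho_aw)+\tfrac12C_0|w|^2.
\]
By (ii), (iii) and $|\tilde u_i-u_i|\le\frac14$, Lemma~\ref{lem:convex} applies with $\Lambda+\frac12$. In the plane, the mass of a Laplacian is invariant under dilation, so $(\Delta f)(B(0,3))=(\Delta W)(3B_a)+18\pi C_0$. Hence at most $C(1+|\Delta W|(3B_a))$ indices have $y_i\in B_a$. Summing over $a\in\mathcal A$, with bounded overlap and~\eqref{eq:tv}, gives $n\le CN$. Now apply~\eqref{eq:N}.
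\end{proof}

\subsection{The Rate of fc-FW}

\begin{theorem}[Convergence of fc-FW]\label{thm:main}
Suppose that $\eta$ has smoothing order $s$, and that for some $\theta\in(0,1]$,
\[
h_k(x_k)\le\theta\min_{x\in\X}h_k(x),\qquad k\ge1.
\]
Then there is a constant $C$, depending only on $\X$, $\eta$, $\beta$, $b$, $s$ and $\theta$, such that for all $m\ge1$,
\[
J(\mu_m)-J^*\le C\,\frac{\log^2(2m)}{m^s}\qquad\text{and}\qquad\min_{m\le k<2m}\gamma_k\le C\,\frac{\log^2(2m)}{m^s}.
\]
In particular, both bounds hold with $s=3/2$ whenever $\eta$ has a bounded density.
\end{theorem}

\begin{proof}
Fix $m\ge1$ and $\gamma>0$. Let $k_1<\dots<k_n$ be the indices $k\in[m,2m)$ with $\gamma<\gamma_k\le2\gamma$, and suppose $n\ge1$. Define
\[
u_i:=\frac{\chi\,(h_{k_1}-h_{k_i})}{\theta\gamma},\qquad y_i:=x_{k_i},
\]
and let $K$ be a disc containing the support of $\chi$. We check the hypotheses of Lemma~\ref{lem:count}. By Lemma~\ref{lem:sob} and~\eqref{eq:inc}, condition (i) holds with
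\[
\tau_i:=C\gamma^{-2}(\E_{k_1}-\E_{k_i})\le C\gamma^{-2}\E_m.
\]
Next,
\[
u_j(y_i)-u_i(y_i)=\frac{h_{k_i}(x_{k_i})-h_{k_j}(x_{k_i})}{\theta\gamma},
\]
and $h_{k_i}(x_{k_i})\le-\theta\gamma$. Since $h_{k_j}\ge-2\gamma$ on $\X$, condition (ii) holds with $\Lambda=2/\theta$. For $j>i$ we have $h_{k_j}(x_{k_i})\ge0$ by~\eqref{eq:old}, which gives (iii).

The additive constant in Lemma~\ref{lem:count} can be absorbed. Indeed, \eqref{eq:old}, \eqref{eq:inc} and the first part of Lemma~\ref{lem:sob} give
\[
\theta\gamma\le h_{k_1+1}(x_{k_1})-h_{k_1}(x_{k_1})\le(1+b)\sqrt{2e^b\E_m},
\]
so $\gamma^{-2}\E_m\ge c$. As $n\le m$, we conclude that
\[
n\le C\big(\gamma^{-2}\E_m\log^2(2m)\big)^{1/s}.
\]
This bound is trivially true when $n=0$. Apply it with $\gamma,2\gamma,4\gamma,\dots$ and sum. With a larger $C$, it then bounds the number of $k\in[m,2m)$ with $\gamma_k>\gamma$. That number equals $m$ whenever $\gamma<\min_{m\le k<2m}\gamma_k$. Since $\E_k\le\gamma_k$ and $\E_k$ is non-increasing,
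\begin{equation}\label{eq:rec}
\E_{2m}\le\min_{m\le k<2m}\gamma_k\le C_1\sqrt{\E_m}\;\frac{\log(2m)}{m^{s/2}}.
\end{equation}

Put $a_m:=m^s\E_m/\log^2(2m)$. Then $a_1\le1$, and~\eqref{eq:rec} gives $a_{2m}\le2^sC_1\sqrt{a_m}$. By induction, $a_m\le\max\{1,4^sC_1^2\}$ when $m$ is a power of two. Monotonicity of $\E_k$ gives $a_k\le2^sa_m$ for $m\le k<2m$, which proves the first assertion. Substituting it into~\eqref{eq:rec} proves the second.
\end{proof}

We record three consequences.
\begin{enumerate}[label=(\alph*)]
\item For a bounded density, accuracy $\eps$ is reached after $O(\eps^{-2/3}\log^{4/3}(1/\eps))$ iterations, in place of the $O(\eps^{-1})$ given by Theorem~\ref{thm:known}.
\item The accuracy can be certified at the same rate when $\theta$ is known, because $\E_k\le\eps_k/\theta\le\gamma_k/\theta$ and $\eps_k$ is observed.
\item If $\mu^*$ is optimal, then $\int h_{\mu^*}\dd\mu_k\ge0$, and~\eqref{eq:sc} gives $\|F_k-F_{\mu^*}\|=O(k^{-s/2}\log k)$. The response-time tail probabilities $e^{-F_k}$ converge at the same rate in this norm.
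\end{enumerate}

\section{Can the Exponents Be Improved?}\label{sec:lower}

We first show that Theorem~\ref{thm:descent} is sharp, already for uniformly distributed incidents.

\begin{theorem}[Lower Bound for Descent Points]\label{thm:lowdescent}
Let $\eta$ be uniform on $\Sc=B(0,1)$, and let $\beta$ and $b$ be arbitrary. There is $c>0$ such that, for every $n\ge1$, some run of fc-FW has $h_k(x_k)\le-cn^{-2/3}$ for all $1\le k\le n$. There is also a single run with $h_k(x_k)<0$ for all $k\ge1$ and $\sum_k\eps_k^p=\infty$ for every $0<p<3/2$.
\end{theorem}

\begin{proof}
Let $\kappa:=be^{-b}\beta'(2)>0$. On $[0,2]$, the functions $\psi_y$ in~\eqref{eq:psi} have slopes in $[\kappa,L_0]$. We describe two ways to decrease $h_\mu$, both valid for every $\mu\in\M$.

\emph{Moving inward.} Let $\mathbf e$ be a unit vector. Choose $R_0\in[\frac12,1)$, independent of $\mathbf e$, with $L_0\,\eta\{y:y\cdot\mathbf e>R_0\}\le\kappa/16$. On $[R_0,1]$, the slope of $R\mapsto\psi_y(|R\mathbf e-y|)$ is at least $\kappa/4$ if $y\cdot\mathbf e\le0$, at least $0$ if $y\cdot\mathbf e\le R_0$, and at least $-L_0$ always. With $c_1:=\kappa/16$, integration over $y$ gives
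\begin{equation}\label{eq:inward}
h_\mu(R'\mathbf e)\le h_\mu(R\mathbf e)-c_1(R-R'),\qquad R_0\le R'\le R\le1.
\end{equation}

\emph{Moving along a circle.} Suppose $\mu$ has an atom of mass $m$ at $x$, with $\frac12\le|x|\le1$. Let $x_\pm$ be the rotations of $x$ about the origin by the angles $\pm\omega$, where $0<\omega\le1$. Put $r_0:=|x-y|$ and $r_\pm:=|x_\pm-y|$, and let $a_y$ be the right derivative of $\psi_y$ at $r_0$. For $t<r_0$ we have $F_\mu(y,t)\le F_\mu(y,r_0)-m$. So the slope of $\psi_y$ at $t$ is at least $e^ma_y\ge a_y+\kappa m$. Together with concavity, this gives
\begin{equation}\label{eq:kink}
\psi_y(r)\le\psi_y(r_0)+a_y(r-r_0)-\kappa m\,(r_0-r)_+.
\end{equation}
Since $r_\pm^2-r_0^2=-2y\cdot(x_\pm-x)$, we have, for $y\ne x$,
\[
r_++r_--2r_0\le\frac{r_+^2+r_-^2-2r_0^2}{2r_0}\le\frac{\omega^2}{r_0},\qquad (r_0-r_+)_+\ge\tfrac12\big(y\cdot(x_+-x)\big)_+.
\]
Also $\int r_0^{-1}\dd\eta\le2$, $\int(y\cdot\mathbf e)_+\dd\eta=2/(3\pi)$ and $|x_+-x|\ge\omega/\pi$. Integrating~\eqref{eq:kink} at $r=r_\pm$ therefore gives
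\[
h_\mu(x_+)+h_\mu(x_-)-2h_\mu(x)\le2L_0\omega^2-\kappa m\omega/30.
\]
Take $\omega=\kappa m/(120L_0)$, which is at most $be^{-b}\le1$. We obtain $c_2>0$, independent of $\mu$ and $x$, with
\begin{equation}\label{eq:around}
\min\{h_\mu(x_+),h_\mu(x_-)\}\le h_\mu(x)-c_2m^2.
\end{equation}

\emph{The run.} Let $d_1,d_2,\dots$ be a finite or infinite sequence of positive numbers with sum at most $c_1(1-R_0)$. Let $\Gamma_i$ be the circle about the origin of radius $1-(d_1+\dots+d_i)/c_1$. Start with $A_0=\emptyset$ and $|x_0|=1$. In stage $i\ge1$ we select $\lceil b\sqrt{c_2/d_i}\,\rceil$ points on $\Gamma_i$, each with $h_k(x_k)\le-d_i$.

To see that this is possible, note that $h_k$ vanishes at the atoms of $\mu_k$, by~\eqref{eq:old} and $\int h_k\,\dd\mu_k=0$. If some atom lies on a circle larger than $\Gamma_i$, then~\eqref{eq:inward} supplies the next point. Otherwise $\mu_k$ is carried by the points already selected in stage $i$, of which there are fewer than $b\sqrt{c_2/d_i}$. One of them has mass at least $\sqrt{d_i/c_2}$, and~\eqref{eq:around} supplies the next point.

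Using $I$ stages with $d_i=c_1(1-R_0)/I$ produces at least $cI^{3/2}$ iterations. Taking $I$ of order $n^{2/3}$ proves the first assertion. For the second, take $d_i=c/(i\log^2(2i))$ with $c$ small. Then $\sum_k\eps_k^p\ge b\sqrt{c_2}\sum_id_i^{p-1/2}=\infty$ for $0<p<3/2$.
\end{proof}

In particular, $\sum_k|h_k(x_k)|$ can diverge. Its finiteness was asserted in the first version of~\cite{yhp}, and was replaced by square summability in the revision.

For Theorem~\ref{thm:main} we need an instance whose optimal measure is spread over an area. The following lemma is proved in Appendix~\ref{app:instance}.

\begin{lemma}[An Instance with a Smooth Optimum]\label{lem:instance}
Let $\beta(t)=1-e^{-t}$ and $b>0$. There exist $M\ge1$, $R\ge M+3$, a distribution $\eta$ on $\Sc=B(0,R)$, and $\mu^*\in\M$ with the following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The density of $\eta$ is bounded above and bounded away from zero on $\Sc$.
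\item The measure $\mu^*$ has a smooth density supported in $B(0,M)$.
\item We have $h_{\mu^*}\ge0$ on $\Sc$, and $h_{\mu^*}$ is bounded away from zero on $\Sc\setminus B(0,M+1)$.
\end{enumerate}
\end{lemma}

\begin{theorem}[Lower Bound for Atomic Measures]\label{thm:lowatoms}
For the instance in Lemma~\ref{lem:instance}, there is $c>0$ such that every $\nu\in\M$ supported on at most $k$ points satisfies $J(\nu)-J^*\ge ck^{-3/2}$. Consequently, on this instance, fc-FW with $A_0=\emptyset$ and the selection rule of Theorem~\ref{thm:main} satisfies
\[
ck^{-3/2}\le J(\mu_k)-J^*\le Ck^{-3/2}\log^2(2k),\qquad k\ge1.
\]
\end{theorem}

\begin{proof}
Put $\sigma:=\nu-\mu^*$ and $O:=\Sc\setminus B(0,M+1)$. By~\eqref{eq:sc} and Lemma~\ref{lem:instance}, the measure $\mu^*$ is optimal and
\[
J(\nu)-J^*\ge c\,\nu(O)+c\int_0^1\!\!\int_\Sc\sigma(B(y,t))^2\,\dd y\,\dd t.
\]
If $y\notin\Sc$ and $t\le1$, then $\sigma(B(y,t))=\nu(O\cap B(y,t))\in[0,b]$. Hence $\int_{\R^2\setminus\Sc}\sigma(B(y,t))^2\dd y\le\pi b\,\nu(O)$. After decreasing $c$, we may therefore drop the first term and integrate over all $y\in\R^2$. Plancherel's theorem and~\eqref{eq:bessel} then give
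\[
J(\nu)-J^*\ge c\int|\hat\sigma(\xi)|^2\,\Theta(|\xi|)\,\dd\xi,\qquad\Theta(\rho):=\rho^{-5}\int_0^\rho r^2\mathsf J_1(r)^2\,\dd r.
\]
The function $\Theta$ is positive and continuous, with a positive limit at zero. The asymptotic formula $\mathsf J_1(r)=\sqrt{2/(\pi r)}\cos(r-3\pi/4)+O(r^{-3/2})$ gives $\rho^3\Theta(\rho)\to1/(2\pi)$ as $\rho\to\infty$. Hence
\begin{equation}\label{eq:neg}
J(\nu)-J^*\ge c\,\|\sigma\|_{H^{-3/2}}^2.
\end{equation}

Fix a square on which the density of $\mu^*$ is bounded away from zero. Divide it into $p^2$ equal squares, where $p=\lceil\sqrt{2k}\rceil$. At least half of them have no atom of $\nu$ in their interior. In the interior of each such square, place a translated and dilated copy of one fixed smooth non-negative bump of height one. Let $\varphi$ be the sum of these bumps. Then $|\int\varphi\,\dd\sigma|=\int\varphi\,\dd\mu^*\ge c$. Also $\|\varphi\|_{H^0}\le C$ and $\|\varphi\|_{H^2}\le Cp^2$, so H\"older's inequality gives $\|\varphi\|_{H^{3/2}}\le Cp^{3/2}$. By duality, $\|\sigma\|_{H^{-3/2}}^2\ge cp^{-3}\ge ck^{-3/2}$, and~\eqref{eq:neg} proves the lower bound. The last assertion follows from Theorem~\ref{thm:main}, since $\mu_k$ has at most $k$ atoms.
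\end{proof}

\section{Concluding Remarks}\label{sec:concl}

For incident distributions with a bounded density, the worst-case exponent of fc-FW on the emergency response problem is $3/2$. No method that returns $k$ atoms has a better worst-case exponent, and solving each subproblem to within a constant factor is enough to attain it. With arbitrary descent points, the worst-case exponent for the selected influence value is $2/3$.

Three questions remain open. We do not know whether the factor $\log^2k$ in Theorem~\ref{thm:main} is necessary; it enters only through the maximal inequality in Appendix~\ref{app:max}. We do not know whether the rate in Theorem~\ref{thm:local} is sharp. Finally, Theorem~\ref{thm:main} does not apply when $\eta$ has atoms, so the exact objective rate for finitely many demand points under Euclidean travel is undetermined.

\appendix

\section{Simultaneous Affine Approximation}\label{app:max}

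\begin{lemma}[Maximal Energy]\label{lem:max}
Let $1<s<2$, and let $u_1=0,u_2,\dots,u_n\in H^s$ be continuous. Suppose $\|u_j-u_i\|_{H^s}^2\le\tau_j-\tau_i$ for $i<j$, with $\tau_1=0$. Then there is a function $E\ge0$ with $\int_{\R^2}E\le C\tau_n\log^2(2n)$, where $C$ depends only on $s$, and with the following property. For every $i$ and every disc $B$ of radius $r$, some affine function $\ell$ satisfies
\[
\sup_B|u_i-\ell|^2\le r^{2s-2}\int_BE.
\]
\end{lemma}

\begin{proof}
Let $U_i(x,x'):=(\nabla u_i(x)-\nabla u_i(x'))/|x-x'|^s$. We use two standard facts about fractional Sobolev spaces; see~\cite{dpv}. First, the Fourier description of the Gagliardo seminorm gives
\begin{equation}\label{eq:gag}
\|U_j-U_i\|_{L^2(\R^4)}^2\le C\|u_j-u_i\|_{H^s}^2\le C(\tau_j-\tau_i),\qquad i<j.
\end{equation}
Second, if $\ell$ is chosen so that $u_i-\ell$ and its gradient have mean zero on $B$, then
\begin{equation}\label{eq:morrey}
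\sup_B|u_i-\ell|^2\le C_sr^{2s-2}\int_B\int_B|U_i|^2.
\end{equation}
On the unit disc, this follows from the Poincar\'e inequality, the embedding $H^{s-1}(B)\subset L^{2/(2-s)}(B)$ applied to the gradient, and Morrey's inequality, since $2/(2-s)>2$. The general case follows by dilation.

Put $E(x):=C_s\int_{\R^2}\max_i|U_i(x,x')|^2\dd x'$. The approximation property follows from~\eqref{eq:morrey}. To bound $\int E$ we use the Rademacher--Menshov argument. Let $p:=\lceil\log n\rceil\le\log(2n)$. The binary expansion of $i-1$ writes $U_i$ as a sum of increments $U_{1+(j+1)2^l}-U_{1+j2^l}$, with at most one for each $0\le l<p$. By the Cauchy--Schwarz inequality,
\[
\max_i|U_i|^2\le p\sum_{l=0}^{p-1}\ \sum_{j\ge0:\ (j+1)2^l<n}\big|U_{1+(j+1)2^l}-U_{1+j2^l}\big|^2.
\]
By~\eqref{eq:gag} and telescoping, each inner sum has integral at most $C\tau_n$. Hence $\int E\le Cp^2\tau_n$.
\end{proof}

\section{Proof of Lemma~\ref{lem:instance}}\label{app:instance}

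We choose $\mu^*$ first and then solve for $\eta$. Fix a smooth probability density $f$ supported in $B(0,1)$. For $M\ge1$, let $\mu^*$ have density $bM^{-2}f(x/M)$. For all $y\in\R^2$,
\[
F(y,t):=\mu^*(B(y,t))=bM^{-2}t^2\int_{B(0,1)}f\big((y+tz)/M\big)\,\dd z.
\]
The last integral and its first three $t$-derivatives are bounded uniformly in $y$, $t$ and $M$. Therefore the function $q(y,r):=\int_r^\infty(1-e^{-F(y,t)})e^{-t}\dd t$ satisfies
\[
|q|\le CM^{-2}e^{-r/2},\qquad|\partial_r^lq|\le CM^{-2}\min\{1,r\}^{(3-l)_+}e^{-r/2},\quad1\le l\le4.
\]
With $r=|x-y|$, the $x$-derivatives of $q(y,|x-y|)$ of order $l\ge1$ are bounded by $C\sum_{j=1}^lr^{j-l}|\partial_r^jq|$. Those of order at most three are thus bounded by $CM^{-2}e^{-r/2}$, and those of order four by $CM^{-2}(1+r^{-1})e^{-r/2}$. These bounds are integrable over the plane. No point mass arises at $x=y$, because the derivatives of order at most three are bounded. Hence
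\[
(\mathsf Qw)(x):=\int_{\R^2}q(y,|x-y|)\,w(y)\,\dd y
\]
defines an operator $L^\infty(\R^2)\to W^{4,\infty}(\R^2)$ of norm at most $CM^{-2}$.

Next define
\[
\mathsf Kw:=e^{-|\cdot|}*w,\qquad\mathsf Pu:=\frac1{4\pi^2}\,\frac{e^{-|\cdot|}}{|\cdot|}*(1-\Delta)^2u.
\]
The integrable kernels $e^{-|x|}$ and $e^{-|x|}/|x|$ have Fourier transforms $2\pi(1+|\xi|^2)^{-3/2}$ and $2\pi(1+|\xi|^2)^{-1/2}$. So $\mathsf P:W^{4,\infty}\to L^\infty$ is bounded, $\mathsf{KP}u=u$, and $\mathsf K1=2\pi$.

Let $0\le\zeta\le1$ be smooth, equal to one on $B(0,M)$, and supported in $B(0,M+1)$. For $\Sc=B(0,R)$ with $R\ge M+3$, put
\[
\mathsf Tw:=\mathsf Q(\I_\Sc w)+\zeta\,\mathsf K(\I_{\R^2\setminus\Sc}\,w).
\]
For fixed $M$, the norm of the second term as an operator $L^\infty\to W^{4,\infty}$ tends to zero as $R\to\infty$, because $e^{-|x|}$ and its derivatives decay exponentially. Choose $M$ and then $R$ so large that $\mathsf{PT}$ has norm at most $1/3$ on $L^\infty$. The Neumann series gives a solution of $w=1+\mathsf{PT}w$ with $\frac12\le w\le\frac32$. Applying $\mathsf K$ gives $\mathsf Kw=2\pi+\mathsf Tw$, that is,
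\begin{equation}\label{eq:fixed}
(\mathsf K-\mathsf Q)(\I_\Sc w)=2\pi-(1-\zeta)\,\mathsf K(\I_{\R^2\setminus\Sc}\,w).
\end{equation}

Let $\eta$ have density $\I_\Sc w/Z$, where $Z:=\int_\Sc w$. Properties (i) and (ii) hold by construction. Since $\int_r^\infty e^{-F(y,t)}e^{-t}\dd t=e^{-r}-q(y,r)$, equations~\eqref{eq:h} and~\eqref{eq:fixed} give
\[
h_{\mu^*}=c_*+\frac bZ\,(1-\zeta)\,\mathsf K(\I_{\R^2\setminus\Sc}\,w)
\]
for a constant $c_*$. We have $\int h_{\mu^*}\dd\mu^*=0$, and $\zeta=1$ on the support of $\mu^*$, so $c_*=0$. The function $\mathsf K(\I_{\R^2\setminus\Sc}\,w)$ is continuous and strictly positive on the compact set $\Sc$. This proves (iii). \qed

\end{document}
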